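# The Best Order of a Secant Method with Exact Gradients for Zero-Residual Least Squares, and How to Exceed It

Claude

*Autonomous unpublished manuscript*

## Abstract

One reverse sweep of automatic differentiation returns $J(x)^Tw$, for any seed vector $w$, at a small multiple of the cost of the residual $F(x)$. Coleman, Xu and Liu use the seed $w=F(x)$, which gives the least-squares gradient, in a secant method, and prove linear local error bounds. We ask how fast any deterministic method can converge with this information.

We treat zero-residual problems in $n$ unknowns whose Jacobian is Lipschitz continuous and has full column rank at the solution. Let $\tau_h>1$ solve $t^h(t-1)=1$. With one residual and one gradient per step, the best local R-order is exactly $\tau_{n-1}$. A rank-one update attains it without any linear independence assumption. Seeds orthogonal to the recent residuals give a strictly higher order for every $n\ge6$, at the same evaluation cost. For a fixed number $p$ of freely seeded sweeps per step, the logarithm of the best order is $\frac{p+1}{n}(\log n-\log\log n+O(1))$ as $n\to\infty$. Changing the seed of a single sweep therefore asymptotically doubles the logarithm of the best order.

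## 1 Introduction

Consider the nonlinear least-squares problem

$$\min_x f(x)=\tfrac12\|F(x)\|^2,\qquad F:\mathbb R^n\to\mathbb R^m,\quad m\ge n, \tag{1.1}$$

with Jacobian $J(x)$. Unmarked norms are Euclidean or spectral. Coleman, Xu and Liu [7] combine a rectangular Broyden update with the exact gradient $\nabla f=J^TF$, computed by a reverse sweep. Their local theorems bound the error by a multiple of $\theta^k$, with $\theta\simeq0.671$ or $0.724$. We work in the setting of their proofs.

**Assumption (A).** $F(x^*)=0$, the matrix $J_*=J(x^*)$ has full column rank, and $J$ is $L$-Lipschitz on a ball $N$ about $x^*$.

The zero residual enters the analysis of [7] through the estimate $\|F(x)-J_*(x-x^*)\|\le\frac12L\|x-x^*\|^2$. To find out how far the results can be improved, we keep the evaluations and leave the rest of the method free.

**Algorithm 1** *(A general $p$-sweep method, $p\ge1$.)* Given $x_0$ and a Jacobian approximation $\bar B$, for $k=0,1,\dots$:

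1. Evaluate $F_k=F(x_k)$.
2. Choose $p$ seeds $w\in\mathbb R^m$ in turn, and evaluate $J(x_k)^Tw$ for each.
3. Choose $x_{k+1}$.

Each choice may be any deterministic function of everything seen so far. Trial points and finite-difference points count as steps, and a method that stops is regarded as repeating its last point. A *residual–gradient method* has $p=1$ and $w=F_k$. The secant method of [7] between Jacobian refreshes is of this type, and so is BFGS applied to $f$.

Write $e_k=x_k-x^*$. A method has *order at least* $t>1$ if, under (A) and for $(x_0,\bar B)$ close enough to $(x^*,J_*)$,

$$\|e_k\|\le\exp(-ct^k)\quad\text{for some }c>0\text{ and all large }k. \tag{1.2}$$

The required closeness may depend only on the dimensions, $p$, the radius of $N$, and bounds for $L$, $\|J_*\|$ and $\|J_*^\dagger\|$. We call these the *problem constants*. The *optimal order* of a class of methods is the supremum of the orders attained in it. For an integer $h\ge0$, let $\tau_h>1$ be the root of

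$$t^h(t-1)=1. \tag{1.3}$$

This is the order of the recurrence $\|e_{k+1}\|\approx\|e_k\|\|e_{k-h}\|$. It decreases as $h$ grows.

For square systems, Broyden's method has order at least $2^{1/(2n)}$ [9]. The sequential secant method has order at least $\tau_n$ if its points stay in general position [12], and its optimality is studied in [11]. The closest earlier result is that of Griewank, Schlenkrich and Walther [10], who use adjoint products to obtain $\tau_n$ without a general position assumption. With free seeds there is also an elementary benchmark: recomputing $p$ rows of a square Jacobian per step, cyclically, gives $\tau_{\lceil n/p\rceil-1}$. Maximal orders for scalar equations are determined in [4]. Lower complexity bounds for methods that receive a whole linearization at each call are given in [14].

We prove two results, for every $m\ge n$ under (A).

(a). The optimal order of residual–gradient methods is exactly $\tau_{n-1}$. Allowing Jacobian refreshes, charged as $n$ steps each, does not raise it. Compared with the classical secant order $\tau_n$, the gradient is worth exactly one unknown.

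(b). For $n\ge6$, a one-sweep method attains $\tau_{n-2}$, and so beats every residual–gradient method. For fixed $p$ and large $n$, the optimal order of $p$-sweep methods lies between $\tau_a$ and $\tau_{\lfloor n/(p+1)\rfloor}$, where $a=n/(p+1)+O(n/\log n)$.

The reason for the difference is as follows. Residuals show how $J_*$ acts on the errors $e_k$, and gradients show how $J_*^T$ acts on their images $F_k\approx J_*e_k$. The two kinds of information explore matching subspaces. Seeds orthogonal to the residuals explore a complementary subspace. Once the two dimensions add up to $n$, the Jacobian is nearly block triangular with known diagonal blocks, and that is enough for fast convergence.

Several ingredients have predecessors. Jacobians are estimated from weighted past data in [2, 13], determinants serve as quasi-Newton potentials in [6], and affine combinations of iterates are used in [1]. Brown [5] and Brent [3] use triangularization to halve the number of scalar component evaluations. Our lower bound follows the general plan of [4]: the function is repeatedly perturbed without changing the answers already given.

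## 2 Two Secant Approximations

The first method fits a rectangular matrix to all past gradients $g_i=J(x_i)^TF_i$. It measures the linearized residual in the norm that this fit defines.

**Algorithm 2** *(A residual–gradient method.)* Set $M_{-1}=I_m$ and $B_{-1}=\bar B$. For $k=0,1,\dots$:

1. Evaluate $F_k$ and $g_k$, and put $\rho_k=\|F_k\|$. Stop if $\rho_k=0$.
2. With $\omega_k=\rho_0/((k+1)\rho_k^2)$, set
$$M_k=M_{k-1}+\omega_k^2F_kF_k^T,\qquad B_k=B_{k-1}+\omega_k^2M_k^{-1}F_k(g_k-B_{k-1}^TF_k)^T. \tag{2.4}$$
3. Set $x_{k+1}=x_k+s_k$, where $s_k$ minimizes $\|M_k^{1/2}(F_k+B_ks)\|$.

By (2.4), $M_kB_k=\bar B+\sum_{i\le k}\omega_i^2F_ig_i^T$. These are the normal equations for minimizing

$$Q_k(B)=\|B-\bar B\|_F^2+\sum_{i=0}^k\omega_i^2\|B^TF_i-g_i\|^2. \tag{2.5}$$

The second method keeps $a$ past residuals and $b$ blocks of $p$ seeds. Call a pair $(a,b)$ of positive integers *admissible* if

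$$a+pb=n,\qquad \tau_a^{\,b-1}(\tau_a^2-1)\le1. \tag{2.6}$$

For an integer $q\ge1$, let $\tau_{h,q}>1$ solve $t^h(t-1)=q$, so that $\tau_h=\tau_{h,1}$.

**Theorem 2.1**

1. *For fixed $q$, we have $h\log\tau_{h,q}=\log h-\log\log h+\log q+o(1)$ as $h\to\infty$.*
2. *Every admissible pair has $a>b$. If $p=1$ and $n\ge6$, then $(n-2,2)$ is admissible.*
3. *For fixed $p$ and all large $n$, there is an admissible pair with $a=n/(p+1)+O(n/\log n)$.*

(The proof is in the Appendix.)

**Algorithm 3** *(A $p$-sweep method with orthogonal seeds.)* Fix an admissible pair $(a,b)$. Let $\nu$ be the residual norm at the starting point, and stop if $\nu=0$. Put $r_k=\nu^{1+\tau_a^k}$.

*Start-up.* Take Gauss–Newton steps until a point $z$ satisfies $\|J(z)^\dagger F(z)\|\le r_a^2$. Replace $F$ by $J(z)^\dagger F$, so that $m=n$ and $J(z)=I$, and restart the numbering of the points.

Split the last $pb$ coordinate vectors into $b$ blocks of size $n\times p$. For $i=0,\dots,a$, let $v_i$ run cyclically through the first $a$ coordinate vectors, and let $W_i$ run cyclically through these blocks. Set $x_i=z+r_iv_i$, and evaluate $F_i$ and $G_i=J(x_i)^TW_i$.

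*Main loop.* For $k=a,a+1,\dots$:

1. Choose $c_{k-a},\dots,c_{k-1}$ to minimize $\|F_k-\sum c_iF_i\|$, and set
$$\bar x=\frac{x_k-\sum c_ix_i}{1-\sum c_i}.$$
2. Let $\hat x$ be the point nearest to $\bar x$ among the solutions $x$ of
$$W_j^TF_k+G_j^T(x-x_k)=0,\qquad k-b<j\le k. \tag{2.7}$$
3. Choose a unit vector $v_{k+1}$ orthogonal to $F_{k-a+2},\dots,F_k$ and to the columns of $G_{k-b+1},\dots,G_k$. Set $x_{k+1}=\hat x+r_{k+1}v_{k+1}$ and evaluate $F_{k+1}$.
4. Choose $W_{k+1}$ with $p$ orthonormal columns, orthogonal to $F_{k-a+2},\dots,F_{k+1}$ and to the columns of $W_{k-b+2},\dots,W_k$. Evaluate $G_{k+1}=J(x_{k+1})^TW_{k+1}$.

Steps 3 and 4 impose $n-1$ and $n-p$ orthogonality conditions respectively, so the choices exist. Any fixed rule may be used to make them. A sweep of $J(z)^\dagger F$ with seed $w$ is a sweep of the original $F$ with seed $(J(z)^\dagger)^Tw$. Each start-up Jacobian can be assembled in $\lceil m/p\rceil$ steps. Hence Algorithm 3 is an instance of Algorithm 1.

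## 3 Local Convergence

In this section $C$ and the constants in $O(\cdot)$ depend only on the problem constants. We shrink $N$ so that $\|F(x)\|$ and $\|x-x^*\|$ agree on it up to such factors.

**Theorem 3.1** *Under (A), if $(x_0,\bar B)$ is close enough to $(x^*,J_*)$, then Algorithm 2 is well defined. It either stops at $x^*$ or satisfies (1.2) with $t=\tau_{n-1}$.*

**Proof.** Put $\eta=\|\bar B-J_*\|_F+\rho_0$ and $E_k=B_k-J_*$, and write $\|y\|_k=\|M_k^{1/2}y\|\ge\|y\|$. We first show by induction that, for small $\eta$, the iterates stay in $N$ and

$$\rho_{k+1}\le\|F_{k+1}\|_k\le\rho_k/2. \tag{3.8}$$

Suppose that this holds for all earlier steps. Since $B_k$ minimizes the quadratic (2.5),

$$Q_k(J_*)=Q_k(B_k)+\|M_k^{1/2}E_k\|_F^2 .$$

Also $\omega_i\|J_*^TF_i-g_i\|\le C\omega_i\rho_i^2=C\rho_0/(i+1)$. Therefore $Q_k(J_*)\le C\eta^2$, and

$$\|E_k\|\le\|M_k^{1/2}E_k\|_F\le C\eta. \tag{3.9}$$

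In particular $B_k$ has full column rank and $\|B_k^\dagger\|\le C$. Moreover $\|M_k\|\le3\rho_0^2/\rho_k^2$, so a vector of length $O(\rho_k^2)$ has $\|\cdot\|_k$-norm $O(\eta\rho_k)$. Comparing $s_k$ with the step $-e_k$ gives

$$\|F_k+B_ks_k\|_k\le\|F_k-J_*e_k\|_k+\|E_ke_k\|_k\le C\eta\rho_k .$$

It follows that $\|s_k\|\le C\rho_k$, so $x_{k+1}\in N$. Finally,

$$F_{k+1}=(F_k+B_ks_k)-E_ks_k+O(\rho_k^2),$$

whence $\|F_{k+1}\|_k\le C\eta\rho_k$. This proves (3.8).

Assume now that the method does not stop, and put $\ell_k=\log(\rho_0/\rho_k)$. This sequence increases, and $\ell_k\ge k\log2$. We estimate $\det M_k$ from both sides.

By the Cauchy–Schwarz inequality and (3.8),

$$F_{k+1}^TM_k^{-1}F_{k+1}\ge\frac{\rho_{k+1}^4}{\|F_{k+1}\|_k^2}\ge\frac{\rho_{k+1}^4}{\rho_k^2}.$$

Thus

$$\frac{\det M_{k+1}}{\det M_k}=1+\omega_{k+1}^2F_{k+1}^TM_k^{-1}F_{k+1}\ge\frac{e^{2\ell_k}}{(k+2)^2},$$

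and so

$$\tfrac12\log\det M_k\ge\ell_0+\dots+\ell_{k-1}-\log\big((k+1)!\big). \tag{3.10}$$

For the other direction, put $z_i=\omega_iF_i$. Write $z_i=z_i'+z_i''$, where $z_i'$ is the orthogonal projection of $z_i$ onto the range of $J_*$. Then $\|z_i'\|\le e^{\ell_i}$ and $\|z_i''\|\le C\omega_i\rho_i^2\le1$. Expansion in principal minors gives

$$\det M_k=\sum_{S\subseteq\{0,\dots,k\}}\Big\|\bigwedge_{i\in S}z_i\Big\|^2 .$$

Substitute $z_i=z_i'+z_i''$. Each exterior product splits into at most $2^{k+1}$ terms. A term with more than $n$ factors $z_i'$ vanishes, because the range of $J_*$ has dimension $n$. Hence, for $k\ge n$,

$$\det M_k\le8^{k+1}\exp\big(2(\ell_k+\dots+\ell_{k-n+1})\big). \tag{3.11}$$

Let $S_k=\ell_0+\dots+\ell_k$. Combining (3.10) and (3.11), we obtain for large $k$

$$\ell_k=S_k-S_{k-1}\ge S_{k-n}-Ck\log k. \tag{3.12}$$

Put $T_k=S_k-k^{3/2}$. Since $S_k\ge\frac12k^2\log2$, the numbers $T_k$ are eventually positive. For large $k$ we also have $(k-1)^{3/2}+(k-n)^{3/2}-k^{3/2}\ge Ck\log k$, so (3.12) gives

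$$T_k\ge T_{k-1}+T_{k-n}.$$

As $\tau_{n-1}^n=\tau_{n-1}^{n-1}+1$, induction yields $T_k\ge c\tau_{n-1}^k$ for some $c>0$ and all large $k$. By (3.12), the same holds for $\ell_k$ with a smaller $c$. □

**Theorem 3.2** *Let $(a,b)$ be admissible. Under (A), if the starting point is close enough to $x^*$, then Algorithm 3 is well defined, its start-up is finite, and*

$$\|e_k\|\le2\nu^{1+\tau_a^k}\qquad(k\ge0).$$

*In particular, it has order at least $\tau_a$.*

**Proof.** Under (A), the Gauss–Newton method converges locally and quadratically [8, Section 10.2]. The start-up is therefore finite, and $\|z-x^*\|=O(\nu)$. A finite start-up affects only the constant $c$ in (1.2).

From now on, $F$, $J$, $J_*$ and $L$ refer to the transformed square system. The new $L$ is bounded in terms of the problem constants, and $J(x)=I+O(\nu)$ whenever $\|x-x^*\|=O(\nu)$. It follows that $\|z-x^*\|\le2r_a^2$. We take $\nu<1$ small enough in terms of the problem constants.

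The ratios $r_k/r_{k-1}$ decrease and are at most $\nu^{\tau_a-1}$. By (1.3) and (2.6), for $k\ge a$,

$$r_kr_{k-a}=\nu r_{k+1},\qquad r_{k-1}r_{k-b}\le\nu r_{k+1}. \tag{3.13}$$

By construction, any $b$ consecutive blocks $W_j$ together have orthonormal columns. With $K=16L+1$, we prove the following statements by induction on the largest index.

- (i) $\|e_i\|\le2r_i$.
- (ii) If $|i-l|<a$, then $F_i^TF_l/(r_ir_l)$ differs from the Kronecker symbol $\delta_{il}$ by at most $1/(2n)$.
- (iii) If $0\le j-i<a$, then $\|W_j^TF_i\|\le Kr_i^2$. If $0<i-j\le b$, then $\|W_j^TF_i\|\le Kr_jr_{i-1}$.

For indices up to $a$, we have $\|e_i\|\le r_i+2r_a^2$, $\|F_i-r_iv_i\|\le Kr_i^2$ and $W_j^Tv_i=0$. These give (i)–(iii). Now assume (i)–(iii) for all indices up to some $k\ge a$.

*Step 1 of the loop.* For $k-a\le i\le k$ and $k-b\le j\le k-1$, statement (iii) and (3.13) give

$$\frac{\|W_j^TF_i\|}{r_i}\le K\max\Big\{r_{k-a},\ \frac{r_{k-b}r_{k-1}}{r_k}\Big\}\le K\nu\,\frac{r_{k+1}}{r_k}. \tag{3.14}$$

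Because $a+pb=n$, the matrix

$$U=[\,F_{k-a}/r_{k-a},\ \dots,\ F_{k-1}/r_{k-1},\ W_{k-b},\ \dots,\ W_{k-1}\,]$$

is square. By (ii) and (3.14), every entry of $U^TU-I$ is at most $1/(2n)$ in absolute value. Hence $\|U^{-1}\|\le\sqrt2$.

The vector $\sum c_iF_i$ is an orthogonal projection of $F_k$, so $|c_i|r_i\le\sqrt2\|F_k\|\le2r_k$. In particular $|\sum c_i|\le\frac12$. The remainder $R=F_k-\sum c_iF_i$ is orthogonal to the first $a$ columns of $U$. For the other columns, (3.14) gives

$$\|W_j^TR\|\le(1+2a)K\nu r_{k+1}.$$

Thus $\|R\|\le\sqrt2\|U^TR\|=O(\nu r_{k+1})$. Since $F_i=J_*e_i+O(r_i^2)$,

$$J_*\Big(e_k-\sum c_ie_i\Big)=R+O(r_kr_{k-a}).$$

Together with (3.13), this shows that $\|\bar x-x^*\|=O(\nu r_{k+1})$.

*Step 2.* At $x=\bar x$, the left side of (2.7) equals

$$W_j^T\big(F_k-J(x_j)e_k\big)+G_j^T(\bar x-x^*)=O(r_jr_k+\nu r_{k+1})=O(\nu r_{k+1}),$$

where we used $r_jr_k\le r_{k-b}r_{k-1}$. The matrix $[G_{k-b+1},\dots,G_k]$ is within $O(\nu)$ of a matrix with orthonormal columns. Hence $\hat x$ exists and $\|\hat x-x^*\|=O(\nu r_{k+1})$.

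*Steps 3 and 4.* We now have

$$e_{k+1}=r_{k+1}(v_{k+1}+O(\nu)),\qquad F_{k+1}=r_{k+1}(v_{k+1}+O(\nu)),$$

with constants independent of $k$. By the choice of $v_{k+1}$, statements (i) and (ii) extend to the index $k+1$.

The point $x_{k+1}$ satisfies (2.7). For $k-b<j\le k$, the Lipschitz condition and (i) therefore give

$$\|W_j^TF_{k+1}\|=\big\|W_j^T\big(F_{k+1}-F_k-J(x_j)(x_{k+1}-x_k)\big)\big\|\le L(4r_j)(4r_k)\le Kr_jr_k .$$

This is the second part of (iii). The first part holds for $j=k+1$ because step 4 makes those products zero. □

## 4 A Lower Bound

We now show that no choice of points can improve the order in Theorem 3.1, and that Theorem 3.2 is asymptotically best possible. The norm $\|\cdot\|_{C^s}$ is the largest of the supremum norms of the derivatives of orders $0,\dots,s$. The case $q=1$ below is the one needed for (A).

**Theorem 4.1** *Fix a deterministic method of the form of Algorithm 1, and put*

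$$h=\begin{cases}n-1&\text{for a residual–gradient method},\\ \lfloor n/(p+1)\rfloor&\text{for a general }p\text{-sweep method}.\end{cases}$$

*Let $m\ge n$, $q\ge1$, $0<\eta\le\frac12$ and $x_0\ne0$, and give the method $\bar B=\binom{I}{0}$. Then there is a map $F=\binom{\Phi}{0}$, with $\Phi\in C^{q+1}(\mathbb R^n,\mathbb R^n)$, such that:*

1. *$\|\Phi-\mathrm{id}\|_{C^{q+1}}\le\eta$, and $\Phi(x)=x$ for $\|x\|\ge\|x_0\|/2$. In particular, $\bar B=J(x_0)$.*
2. *$F$ has a unique zero $x^*$, and*
$$\|x_k-x^*\|\ge\exp(-C\tau_{h,q}^k)\qquad\text{for every }k\ge0,$$
*where $C$ depends only on $n$, $h$, $q$, $\eta$ and $x_0$.*

*The same holds if the method may request full Jacobians, each request being charged as $n$ steps at the same point.*

**Proof.** Only the first $n$ components of a seed matter, so we may take $m=n$. Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|y\|\le\frac12$ and has compact support in the open unit ball. Let $0<\varepsilon\le\frac18$, to be chosen below. Define

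$$r_j=4^{-(j+h)}\min\{1,\|x_0\|/2\}\qquad(-h\le j\le0),$$

$$\delta_k=\varepsilon2^{-k}r_{k-h}^q,\qquad r_{k+1}=\delta_kr_k/3\qquad(k\ge0). \tag{4.15}$$

Each radius is at most a quarter of the previous one.

We construct smooth maps $\Phi_k$ and answer step $k$ using $\Phi_k$. Put

$$I_k=\{i:0\le i\le k,\ \|F_i\|<r_{k-h}\}.$$

We maintain three properties.

- (i) $\Phi_k$ reproduces all answers given at steps $0,\dots,k$.
- (ii) $\|F_i\|\ge r_i$ for $0\le i\le k$.
- (iii) There is a vector $\lambda_k$ with $\|\lambda_k\|\le1/r_k$ and $\lambda_k^TF_i=1$ for all $i\in I_k$.

Property (iii) keeps the origin away from the affine hull of the small residuals. We start with $\Phi_0=\mathrm{id}$ and $\lambda_0=0$; the set $I_0$ is empty.

*The perturbation.* Suppose that (i)–(iii) hold at step $k$. By (ii), $I_k\subseteq\{k-h+1,\dots,k\}$. Put $I'=I_k\setminus\{k-h+1\}$. Again by (ii), the set $I_{k+1}$ will be contained in $I'\cup\{k+1\}$.

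Choose a unit vector $u$ orthogonal to the residuals $F_i$ with $i\in I'$, and to all seeds used at the steps in $I_k$. If $h=0$, there are no conditions. Otherwise, a residual–gradient method imposes at most $h=n-1$ conditions, because its seeds are the residuals. A $p$-sweep method imposes at most $(h-1)+ph\le n-1$. So $u$ exists. Set

$$\varphi(y)=\delta_kr_k(1-\lambda_k^Ty)\,\chi(y/r_{k-h}),\qquad \Phi_{k+1}(x)=\Phi_k(x)+u\,\varphi(\Phi_k(x)). \tag{4.16}$$

If $i\le k$ and $i\notin I_k$, then $\varphi$ vanishes near $F_i$. If $i\in I_k$, then $\varphi(F_i)=0$, and the Jacobian at $x_i$ changes by a matrix whose columns are multiples of $u$. This leaves the products with the seeds of step $i$ unchanged. Hence (i) is preserved.

*The next answer.* The point $x_{k+1}$ is determined by the earlier answers. Put $y=\Phi_k(x_{k+1})$, so that $F_{k+1}=y+u\varphi(y)$. Choose the sign of $u$ so that $(u^Ty)\varphi(y)\ge0$. Then

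$$|u^TF_{k+1}|\ge|\varphi(y)|. \tag{4.17}$$

Suppose first that $\|y\|>r_{k-h}/2$. Since $|\varphi|\le2\delta_kr_{k-h}\le r_{k-h}/4$, we have

$$\|F_{k+1}\|\ge r_{k-h}/4\ge r_{k+1-h}\ge r_{k+1}.$$

Thus $k+1\notin I_{k+1}$, and (ii) and (iii) hold with $\lambda_{k+1}=\lambda_k$.

Suppose instead that $\|y\|\le r_{k-h}/2$, and put $\beta=1-\lambda_k^Ty$. Then $\varphi(y)=\delta_kr_k\beta$, and

$$|1-\lambda_k^TF_{k+1}|=|\beta|\,|1-\delta_kr_k\lambda_k^Tu|\le2|\beta|.$$

If $\beta=0$, set $\lambda_{k+1}=\lambda_k$. Otherwise set

$$\lambda_{k+1}=\lambda_k+\frac{1-\lambda_k^TF_{k+1}}{u^TF_{k+1}}\,u .$$

In either case, $\lambda_{k+1}^TF_i=1$ for all $i\in I'\cup\{k+1\}$. By (4.17),

$$\|\lambda_{k+1}\|\le\frac1{r_k}+\frac2{\delta_kr_k}\le\frac1{r_{k+1}} .$$

This proves (iii). Property (ii) follows from $\lambda_{k+1}^TF_{k+1}=1$.

*Jacobian requests.* Suppose that $J(x_k)$ is requested, so that $x_k=\dots=x_{k+n-1}$. Answer with the Jacobian of $\Phi_k$, and leave $\Phi_k$ and $\lambda_k$ unchanged during these steps. No new residual appears and the radii decrease, so (i)–(iii) persist. Every later $\varphi$ is supported in the open ball of radius $r_{k+n-1-h}$. Since $h\le n-1$, this radius is at most $r_k\le\|F_k\|$. The full Jacobian at $x_k$ is therefore never altered.

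*The limit.* On the support of $\varphi$, the affine function $r_k(1-\lambda_k^Ty)$ is bounded by $2r_{k-h}$, and its gradient has norm at most $1$. Hence

$$\|D^j\varphi\|\le C\delta_kr_{k-h}^{1-j}\le C\varepsilon2^{-k}\qquad(0\le j\le q+1).$$

As long as $\|\Phi_k-\mathrm{id}\|_{C^{q+1}}\le1$, the chain rule gives

$$\|\Phi_{k+1}-\Phi_k\|_{C^{q+1}}\le C_1\varepsilon2^{-k},$$

where $C_1$ depends only on $n$ and $q$. Choose $\varepsilon$ so that $2C_1\varepsilon\le\eta$. By induction this estimate holds for all $k$. The maps $\Phi_k$ converge to a map $\Phi$ with $\|\Phi-\mathrm{id}\|_{C^{q+1}}\le\eta$, and $\Phi$ reproduces every answer.

By (4.16), every $\Phi_k$ is the identity for $\|x\|\ge r_{-h}$. This completes statement 1. Since $\mathrm{id}-\Phi$ is a contraction, $\Phi$ has a unique zero $x^*$. By (ii),

$$\|x_k-x^*\|\ge\|F_k\|/2\ge r_k/2 .$$

Finally, write $\tau=\tau_{h,q}$ and $\gamma_k=\tau^{-k}\log(1/r_k)$. By (4.15),

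$$\gamma_{k+1}=\tau^{-1}\gamma_k+q\tau^{-h-1}\gamma_{k-h}+\tau^{-k-1}\log(3\cdot2^k/\varepsilon).$$

The first two coefficients sum to $1$, and the last term is summable. So $\gamma_k$ is bounded, which proves statement 2. □

## 5 Comparison of the Orders

**Corollary 5.1** *For deterministic methods under (A), and for every $m\ge n$:*

1. *The optimal order of residual–gradient methods is $\tau_{n-1}$. Its logarithm is*
$$\tfrac1n(\log n-\log\log n+o(1)).$$
2. *The optimal order of $p$-sweep methods is at most $\tau_{\lfloor n/(p+1)\rfloor}$, and at least $\tau_a$ for every admissible $(a,b)$. For $p=1$ and $n\ge6$, it exceeds $\tau_{n-1}$. For fixed $p$, its logarithm is*
$$\tfrac{p+1}n(\log n-\log\log n+O(1)).$$

*Both asymptotic formulas, with $O(1)$ as the remainder, also hold for problems with $q+1$ continuous derivatives, for any fixed $q\ge1$. In that case bounds for these derivatives count as problem constants.*

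**Proof.** The maps of Theorem 4.1 satisfy (A) with uniform problem constants. Their initial errors $\|e_0\|\le2\|x_0\|$ and $\|\bar B-J_*\|\le\eta$ can be made arbitrarily small. Hence no method has order above $\tau_{h,q}$. Theorems 3.1 and 3.2 supply the attained orders, and Theorem 2.1 gives the remaining statements. □

Table 1 lists some of these orders. The entries are rounded roots of (1.3), not experimental measurements.

| $n$ | Order $\tau_n$ of [10] | Algorithm 2 (optimal with gradients) | Algorithm 3, $p=1$, with $(a,b)$ | Upper bound for one sweep |
|---|---|---|---|---|
| 6 | 1.2554 | 1.2852 | 1.3247 (4, 2) | 1.3803 |
| 10 | 1.1843 | 1.1975 | 1.2321 (7, 3) | 1.2852 |
| 100 | 1.0343 | 1.0346 | 1.0529 (57, 43) | 1.0584 |

Table 1: Orders of convergence per step.

## 6 Concluding Remarks

Under (A), one residual and one gradient per step permit an error of $\exp(-c\tau_{n-1}^k)$. No deterministic method can guarantee more, apart from the constant in the exponent. The limitation comes from the choice of seed. An order $t$ corresponds to about $\log\log(1/\epsilon)/\log t$ steps for accuracy $\epsilon$. Orthogonal seeds therefore reduce the best possible step count, as $\epsilon\to0$, by a factor that tends to two as $n$ grows. No other choice of a single seed improves this limiting factor.

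We have not determined the exact optimal order for free seeds at a general fixed $n$. Randomized methods and nonzero residuals are not covered. The results are also local, count only evaluations, and assume exact arithmetic. In particular, the matrices $M_k$ of Algorithm 2 can become very ill-conditioned, and the neighborhood obtained for Algorithm 3 shrinks with $n$. We make no claim about the floating-point performance of either method.

## 7 Appendix

**Proof of Theorem 2.1.** For $t>1$, the expression $t^h(t-1)$ increases in both $t$ and $h$. Hence $\tau_{h,q}$ decreases to $1$ as $h\to\infty$. With $\xi=h\log\tau_{h,q}$, the defining equation becomes $\xi e^\xi=(1+o(1))qh$. Thus $\xi+\log\xi=\log(qh)+o(1)$. This gives first $\xi\sim\log h$, and then statement 1.

Since $\tau_a-1=\tau_a^{-a}$, the inequality in (2.6) is equivalent to

$$\tau_a^{\,a-b+1}\ge\tau_a+1. \tag{7.18}$$

This forces $a>b$. For $b=2$, the inequality in (2.6) reads $\tau_a^3-\tau_a\le1$. The factorization

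$$t^5-t^4-1=(t^2-t+1)(t^3-t-1)$$

shows that equality holds for $a=4$. The inequality therefore holds for every $a\ge4$, which proves statement 2.

For statement 3, take

$$b=\Big\lfloor\frac n{p+1}-\frac n{\log n}\Big\rfloor,\qquad a=n-pb .$$

For large $n$, both numbers are positive, $a=n/(p+1)+O(n/\log n)$, and $a-b\ge2n/\log n$. Since $\tau_a\ge\tau_n$, statement 1 gives

$$(a-b)\log\tau_a\ge2-o(1)>\log3\ge\log(\tau_a+1).$$

Hence (7.18) holds. □
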